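# The Worst-Case Sample Complexity of Learning Exponent-Optimal Distributed Tests

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the distributions are known, the nodes of a distributed hypothesis test lose no error exponent by sending the average of one scalar feature instead of their empirical distributions. This paper asks how many labelled training samples are needed to reach the same exponent, to a fixed small accuracy, when the distributions are unknown. For $K$ nodes with alphabets of size $q$, and communication sublinear in the number of test samples, the worst-case answer is polynomial in $q$ for one node, $\exp(\Theta(q))$ for two nodes, and $\exp(\exp(\Theta(q)))$ for every fixed $K\ge3$. Communication can replace training data. For two nodes and a small rate $R\ge 1/q$, the logarithm of the sample size is $1/R$ up to factors polylogarithmic in $q$. For fixed $K\ge3$, the same law holds down to exponentially small rates, up to factors polynomial in $q$. The lower bounds apply to every learning algorithm and every interactive protocol. The upper bounds come from a convex loss whose optimal value determines the exponent exactly, with no local approximation. Finally, we extend the bounds to M-ary problems.**

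## I. Introduction

In multimodal and vertically partitioned learning, several nodes observe different parts of the same samples. Each node computes a feature, and a central machine combines the features into a decision. Xu and Huang [1] proposed to judge such features by the error exponent of the resulting test. For known distributions, they showed that one scalar feature per node attains the best exponent $E^*$ available from feature averages. In a local regime, they also showed that these features minimize the training loss of a standard classifier.

This raises the question of whether a learning algorithm can attain $E^*$ in general, and with how much data. We compare two setups.

*Known-distribution setup:* The nodes observe the $K$ components of $n$ i.i.d. samples from $P_0$ or $P_1$. The test is designed from $(P_0,P_1)$, and it attains $E^*$ with $O(\log n)$ bits of communication.

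*Learning setup:* The test is designed from $N$ labelled samples of each distribution. Training is centralized and computationally unrestricted. The test is then run on $n\to\infty$ fresh samples with communication rate $R$, and its exponent is compared with $E^*$.

Our contributions are as follows. First, we give a convex loss whose infimum equals $e^{-E^*}$ for every pair of distributions, and we build a learning algorithm on it. Second, we prove lower bounds for all learning algorithms. At zero rate, for alphabets of size $q$ and a fixed small accuracy, the two directions give the following worst-case sample sizes.

| Nodes | Training samples |
|---|---|
| $K=1$ | $O(q^2)$ |
| $K=2$ | $\exp(\Theta(q))$ |
| fixed $K\ge3$ | $\exp(\exp(\Theta(q)))$ |

Third, we show that a small positive rate reduces $\log N$ to about $1/R$ and no further, up to the factors stated in Theorem 1.

By comparison, $O(Kq/\varepsilon^2)$ samples suffice to come within $\varepsilon$ of the best single-sample error of a linear classifier on such features [2]. Distributed classification and distributed testing therefore have very different training costs. The reason is that a single node can clip its score to limit the effect of events unseen in training. A sum of local features cannot be clipped locally, and its range may have to be linear in $q$ for two nodes and exponential in $q$ for three.

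*Related Works:* Zero-rate testing with known distributions was developed in [3]–[6], and [1] gave its $K$-node feature formulation. The H-score approach to distributed features has since been extended to side information [7]. Testing from training sequences goes back to Gutman [8]. Its distributed version in [9] has conditionally independent sensors, fixed channels, and a training length proportional to the test length. The work [10] analyzes the exponent of a centralized statistic learned from a fixed training set, and [11] gives minimax sample sizes for centralized testing from training data. Quantizers are learned through surrogate losses in [12]. To our knowledge, the training cost of attaining $E^*$ has not been bounded before.

Several tools are borrowed. Our loss is an asymmetric exponential loss, as in cost-sensitive boosting [13], with the asymmetry learned. Lemma 1 uses conformal decompositions [14], and clipping block sums is a standard device of robust estimation [15]. The doubling construction follows the usual way of forcing large weights in threshold functions [16]. The sequential coupling in Section IV-C is the one used to tensorize transportation and reverse Brascamp–Lieb inequalities [17], [18]. Lemma 5 is a forbidden-distance bound in the spirit of [19]. It is proved by the rank method used for Alon's bound on sets with no nonzero difference in $\{0,1\}^m$ (see [20]).

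## II. Problem Formulation and Preliminaries

### A. Distributed Tests

Node $k$ has an alphabet $\mathcal X_k$ of size $q\ge2$, and $\mathcal X\triangleq\mathcal X_1\times\cdots\times\mathcal X_K$. Let $\mathcal F$ be the space of additive functions $h(x)=\sum_k f_k(x_k)$. For distributions $P_0,P_1$ on $\mathcal X$, define

$$E^*\triangleq\min_{Q_0,Q_1}\max\{D(Q_0\|P_0),D(Q_1\|P_1)\}\in[0,\infty],\tag{1}$$

where $Q_0$ and $Q_1$ must have the same marginal at every node. For mutually absolutely continuous $P_0,P_1$, this is the optimal exponent of tests based on feature averages [1, Theorem 1]. We use (1) as the benchmark for all pairs and at all rates.

*Definition 1:* A *test of rate $R$* is a sequence $\mathsf T=(\mathsf T_n)$ of randomized decision rules on $\mathcal X^n$ with the following property. For each value of its random coins, $\mathsf T_n$ partitions $\mathcal X^n$ into at most $e^{nR_n}$ product sets $A_1\times\cdots\times A_K$, with $A_k\subset\mathcal X_k^n$, and is constant on each. Here $\limsup R_n\le R$. Its exponent is

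$$E(\mathsf T)\triangleq\liminf_{n\to\infty}-\frac1n\log\max_{i\in\{0,1\}}P_i^n\{\mathsf T_n\ne i\}.$$

Every interactive protocol with at most $e^{nR_n}$ transcripts has this property. Any decision from feature averages, of any dimension, has rate zero, because these averages are functions of the local empirical distributions.

### B. Learning a Test

*Definition 2:* A *learner of rate $R$* receives $N$ independent samples from each of $P_0,P_1$ and outputs a test of rate $R$. It is *$\varepsilon$-optimal* if, for every pair $(P_0,P_1)$, with probability at least $2/3$,

$$e^{-E(\mathsf T)}\le e^{-E^*}+\varepsilon .$$

We write $N^*(K,q,R,\varepsilon)$ for the least $N$ for which such a learner exists.

Define

$$\kappa\triangleq\begin{cases}1,&K=1,\\ 2q,&K=2,\\ K^{Kq},&K\ge3,\end{cases}\qquad \underline\kappa\triangleq\begin{cases}q,&K=2,\\ 2^{Kq/20},&K\ge3,\end{cases}\qquad \Lambda\triangleq\min\Big\{\underline\kappa,\frac1{R\log^2(1/R)}\Big\}.$$

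Throughout, a term containing $1/R$ is read as $+\infty$ when $R=0$.

*Theorem 1:* Fix $0<\varepsilon\le1/40$. There are $c,C>0$, depending only on $\varepsilon$, such that the following hold for $q\ge10$ and $0\le R\le1/8$.

1. If $K=1$, then $N^*\le Cq^2$.
2. If $K\ge2$, then $\log N^*\le C\min\{\kappa,(K/R)\log\kappa\}$.
3. If $K\ge2$ and $\Lambda\ge C$, then $\log N^*\ge c\Lambda$.

Parts 1 and 2 are proved in Section III, and part 3 in Section IV.

### C. Clipping Additive Functions

*Lemma 1:* For every $h\in\mathcal F$ there is $h'\in\mathcal F$ such that, pointwise,

$$hh'\ge0,\qquad \min\{|h|,1\}\le|h'|\le\min\{|h|,\kappa\}.$$

*Proof:* For $K=1$, truncate $h$. For $K\ge2$, choose a basis of $\mathcal F$ among the indicators $\mathbb 1\{x_k=a\}$, and let $G$ be the $|\mathcal X|\times d$ matrix of their values. Then $d\le Kq$, and each row has at most $K$ ones. By Hadamard's inequality, every $d\times d$ minor is an integer of absolute value at most $\Delta=K^{d/2}$. For $K=2$ we can take $\Delta=1$, since the incidence matrix of a bipartite graph is totally unimodular. In both cases $d\Delta\le\kappa$.

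The functions $g\in\mathcal F$ that satisfy $gh\ge0$ and vanish wherever $h$ does form a pointed polyhedral cone. By Carathéodory's theorem, $h$ is a sum of at most $d$ nonzero functions $g_j$ on its extreme rays. Each such ray is determined by the vanishing of $d-1$ independent rows of $G$. By Cramer's rule, the values of $g_j$ are proportional to $d\times d$ minors. Hence $|g_j|\le\Delta m_j$, where $m_j$ is the smallest nonzero value of $|g_j|$.

Put $h'\triangleq\sum_j\min\{1,1/m_j\}\,g_j$. There is no cancellation in this sum, so $hh'\ge 0$ and $|h'|\le\min\{|h|,d\Delta\}$. At a point $x$, either no $g_j$ with $g_j(x)\ne0$ was scaled down, and $h'(x)=h(x)$, or one was, and $|h'(x)|\ge1$. ∎

*Notations:* Logarithms are natural. We write $[Q]_k$ for the marginal of $Q$ at node $k$, $\mathrm{TV}$ for total variation distance, and $|b|$ for the number of ones in a binary vector $b$.

## III. Learning the Features

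### A. An Exact Loss

For $h\in\mathcal F$, $s\in(0,1)$, and nonnegative measures $P=(P_0,P_1)$, define

$$L(h,s;P)\triangleq s\sum_xP_0(x)e^{h(x)/s}+(1-s)\sum_xP_1(x)e^{-h(x)/(1-s)}.$$

This is a per-sample loss with one extra scalar parameter. It is jointly convex in $(h,s)$, being a sum of perspectives of exponentials.

*Proposition 1:* For all distributions $P_0,P_1$, we have $\inf_{h,s}L(h,s;P)=e^{-E^*}$.

*Proof:* Adding a constant to $h$ can equalize the two sums in $L$, and it leaves their weighted geometric mean unchanged. By the AM–GM inequality, the minimum of $L$ over such constants is $e^{-\Phi(h,s)}$, where

$$\begin{aligned}\Phi(h,s)&\triangleq-s\log\mathbb E_{P_0}e^{h/s}-(1-s)\log\mathbb E_{P_1}e^{-h/(1-s)}\\&=\min_{Q_0\ll P_0,\;Q_1\ll P_1}\big\{sD(Q_0\|P_0)+(1-s)D(Q_1\|P_1)+\mathbb E_{Q_1}h-\mathbb E_{Q_0}h\big\}.\end{aligned}$$

The second line is the Gibbs variational formula. The expression in braces is affine in $(h,s)$, and it is convex and continuous in $(Q_0,Q_1)$ on a compact convex set. By Sion's minimax theorem, the supremum over $(h,s)$ and the minimum can be exchanged. The supremum over $h$ is infinite unless all marginals of $Q_0,Q_1$ agree, and then the supremum over $s$ is the larger divergence. Thus $\sup\Phi=E^*$. ∎

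### B. The Learning Algorithm

*Theorem 2:* For $0<\varepsilon\le1/2$ there is $C=C(\varepsilon)$ such that $\varepsilon$-optimal learners exist in the following cases.

1. The rate is zero and $N=\lceil Cq^{2K}e^{C\kappa}\rceil$. Each node sends the average of one scalar feature.
2. The rate is $R\in(0,1]$, $K\ge2$, and $\log N\le C(K/R)\log\kappa$.

Since $K\log q\le\kappa$ for $K\ge2$, this gives parts 1 and 2 of Theorem 1.

*Proof:* Put $\delta\triangleq\varepsilon/7$ and $\lambda\triangleq\log(1/\delta)$, and define the compact convex set

$$\mathcal B\triangleq\{(h,s):h\in\mathcal F,\ \|h\|_\infty\le\kappa\lambda,\ \delta\le s\le1-\delta\}.$$

We first show that

$$\min_{\mathcal B}L(h,s;P)\le e^{-E^*}+4\delta.\tag{2}$$

Take a point within $\delta$ of the infimum in Proposition 1, and mix it with $(0,1/2)$, giving the latter weight $2\delta$. Since $L(0,1/2;P)=1$, convexity yields a point $(h,s)$ with $s\in[\delta,1-\delta]$ and loss at most $e^{-E^*}+3\delta$. Apply Lemma 1 to $h/\lambda$ and multiply the result by $\lambda$. We obtain $h'$ with $\|h'\|_\infty\le\kappa\lambda$ and

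$$\min\{h,\lambda\}\le h'\le\max\{h,-\lambda\}.$$

Hence $e^{h'/s}\le e^{h/s}+\delta$ and $e^{-h'/(1-s)}\le e^{-h/(1-s)}+\delta$, which proves (2).

Next, we describe the training. Let $\zeta>0$ be chosen below, and set $\tau\triangleq\zeta/(2q^K)$ and $N\triangleq\lceil6/\tau^2\rceil$. Let $\hat P_i$ be the empirical distributions and $\check P_i\triangleq\max\{\hat P_i-\tau,0\}$. By Chebyshev's inequality and a union bound, with probability at least $1-2/(N\tau^2)\ge2/3$ we have $|\hat P_i(x)-P_i(x)|\le\tau$ for all $i,x$. We work on this event. Then $P_i-\check P_i$ is a nonnegative measure of mass at most $\zeta$.

The learner computes a minimizer $(h,s)$ of $L(\cdot,\cdot;\check P)$ over $\mathcal B$, and sets

$$a_0\triangleq\delta+\sum_x\check P_0(x)e^{h(x)/s},\qquad a_1\triangleq\delta+\sum_x\check P_1(x)e^{-h(x)/(1-s)},$$

$$g\triangleq h-s(1-s)\log(a_0/a_1),\qquad \beta\triangleq a_0^sa_1^{1-s}.$$

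By AM–GM, $\check P_i\le P_i$, and (2), we have $\delta\le\beta\le\min\{e^{-E^*}+5\delta,\,1+\delta\}$. Direct substitution gives

$$\sum_x\check P_0(x)e^{g(x)/s}\le\beta,\qquad\sum_x\check P_1(x)e^{-g(x)/(1-s)}\le\beta.\tag{3}$$

The minimal loss is at most 1, so $a_0,a_1\in[\delta,2/\delta]$ and $\|g\|_\infty\le2\kappa\lambda$. We can write $g=\sum_kg_k(x_k)$ with $|g_k|\le4\kappa\lambda$. Indeed, fix a point $x^\circ$, and let $g_k(x_k)$ be the value of $g-(1-1/K)g(x^\circ)$ at $x^\circ$ with its $k$-th entry replaced by $x_k$.

For part 1, take $\zeta\triangleq\delta e^{-2\kappa\lambda/\delta}$. Node $k$ sends the average of $g_k$, and the decision is 1 when the sum of the messages is positive. Replacing $\check P_i$ by $P_i$ increases each sum in (3) by at most $\delta$. By the Chernoff bound, both error probabilities are at most $(\beta+\delta)^n\le(e^{-E^*}+6\delta)^n$.

For part 2, we may assume $1/R<\kappa$, since otherwise part 1 suffices. Let $m\triangleq\lceil C_1(K/R)\log\kappa\rceil$ with $C_1=C_1(\delta)$ large, so that $m\ge2/\delta^2$. Split the test samples into blocks of length $m$, discarding the remainder. For each block, node $k$ sends the sum of $g_k$ over the block, rounded down to a multiple of $1/K$. The center adds the $K$ values and clips the result to $[-m\lambda,m\lambda]$, obtaining $Z$. It decides 1 when the sum of $Z$ over all blocks is positive.

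The rate is at most $(K/m)\log(8Km\kappa\lambda+3)$. Since $K$ and $1/R$ are at most $\kappa$, the logarithm is at most $\log(19C_1\lambda)+5\log\kappa$. The rate is therefore at most $R$ when $C_1$ is large.

Take $\zeta\triangleq\delta^me^{-m\lambda/\delta}/m$, so that $\log N=O(m+K\log q)=O((K/R)\log\kappa)$. Under $P_0$, regard each sample as drawn either from $\check P_0$ or from $P_0-\check P_0$. A block contains a sample of the second kind with probability at most $m\zeta$. The total rounding error in a block is at most 1. Hence (3) gives

$$\mathbb E_{P_0^m}e^{Z/s}\le e^{1/s}\beta^m+e^{-m\lambda/s}+m\zeta e^{m\lambda/s}\le3e^{1/\delta}\beta^m.$$

The same bound holds for $\mathbb E_{P_1^m}e^{-Z/(1-s)}$. The Chernoff bound over blocks yields

$$e^{-E(\mathsf T)}\le\beta(3e^{1/\delta})^{1/m}\le\beta e^{\delta}\le e^{-E^*}+7\delta.$$

∎

## IV. Limits of All Learning Algorithms

With too few samples, a learner can lose almost the entire exponent, even when the likelihood ratio is uniformly close to one.

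*Theorem 3:* Fix $\theta\in(0,1/4]$ and $\gamma\in(0,1)$. There are $c,C>0$, depending only on $\theta,\gamma$, with the following property. Let $K\ge2$, $q\ge10$, $0\le R\le1/8$, $\Lambda\ge C$, and $N\le e^{c\Lambda}$. Then for every learner of rate $R$ there is a pair $(P_0,P_1)$ with

$$(1-2\theta)P_i\le(1+2\theta)P_{1-i}\quad(i=0,1),\tag{4}$$

such that $e^{-E^*}\le1-\theta^2/2$, while $E(\mathsf T)\le\gamma$ with probability at least $2/5$.

Part 3 of Theorem 1 follows with $\theta=1/4$ and $\gamma=1/200$, because $1-1/200>1-1/32+1/40$.

### A. Reduction to Fragile Pairs

*Definition 3:* Let $V_0,V_1$ be distributions on $\mathcal Y=\prod_k\mathcal Y_k$, and let $\tilde V_i\triangleq(1-\eta)V_i+\eta\Pi$, where $\Pi$ is uniform on $\mathcal Y$. The pair is *$(\theta,\gamma,\rho,\eta)$-fragile* if:

- **(F1)** It satisfies (4), and $e^{-E^*(V_0,V_1)}\le1-\theta^2$.
- **(F2)** For all large $n$, both $i$, and every product set $A\subset\mathcal Y^n$,
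$$V_{1-i}^n(A)\ge e^{-\rho n}\quad\Longrightarrow\quad\tilde V_i^n(A)\ge e^{-\gamma n}.$$

*Lemma 2:* Suppose that such a pair exists with $|\mathcal Y_k|\le q/2$, $R<\rho\le\gamma$, and $N\le1/(10\eta)$. Then the conclusion of Theorem 3 holds with $2\gamma$ in place of $\gamma$.

*Proof:* Place two disjoint copies of $\mathcal Y_k$ in each $\mathcal X_k$. Write $V\oplus V'$ for the equal mixture of $V$ on the first copy of $\mathcal Y$ and $V'$ on the second. Consider the two scenarios

$$P_i\triangleq\tilde V_i\oplus V_i,\qquad P_i'\triangleq V_i\oplus\tilde V_i .$$

Both satisfy (4). Applying Proposition 1 with features that vanish on the noisy copy gives $e^{-E^*}\le\frac12+\frac12(1-\theta^2)$ in both.

We claim that no test of rate $R$ has exponent above $2\gamma$ in both scenarios. Fix a large $n$ and let $W\triangleq V_1\oplus V_0$. Under $W^n$, one decision has probability at least $1/2$. Suppose it is 1. With probability at least $1/3$ over the coins, this decision has $W^n$-probability at least $1/4$. For such coins, some product set $A$ on which the decision is 1 has $W^n(A)\ge2a$, where $a\triangleq e^{-nR_n}/8$.

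Let $\omega$ record which samples fall in the second copy, together with their values. It has the same law under $W^n$ and $P_0^n$. The section $A_\omega$ is a product set in the remaining $n'\le n$ samples. With probability at least $a$ over $\omega$, we have $V_1^{n'}(A_\omega)\ge a\ge e^{-\rho n}$. For such $\omega$, padding $A_\omega$ with unconstrained samples and applying (F2) gives $\tilde V_0^{n'}(A_\omega)\ge e^{-\gamma n}$. Therefore

$$P_0^n\{\mathsf T_n=1\}\ge ae^{-\gamma n}/3 .$$

If the likely decision is 0, exchanging the two copies gives the same bound for $(P_1')^n\{\mathsf T_n=0\}$. One of these cases occurs for infinitely many $n$. In the corresponding scenario, $E(\mathsf T)\le R+\gamma\le2\gamma$, which proves the claim.

Finally, $\mathrm{TV}(P_i,P_i')\le\eta$, so the training sets in the two scenarios are at distance at most $2N\eta\le1/5$. The sets of tests with exponent above $2\gamma$ in the two scenarios are disjoint. Their probabilities, each taken in its own scenario, thus sum to at most $6/5$, and one of them is at most $3/5$. ∎

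We now construct fragile pairs with

$$\rho=\frac{c}{\ell\log^2\ell},\qquad\eta=e^{-c\ell},\tag{5}$$

where $\ell$ is a size parameter. Put $p_0\triangleq\frac12-\theta$ and $p_1\triangleq\frac12+\theta$. Suppose that an additive function $\varphi$ equals $-1$ on the support of $U_0$ and $+1$ on the support of $U_1$. For the pair of mixtures $(1-p_i)U_0+p_iU_1$, we then have

$$\min_{t}L(t\varphi,1/2)=\min_t\,\{p_0e^{2t}+p_1e^{-2t}\}=\sqrt{1-4\theta^2}\le1-2\theta^2 .\tag{6}$$

### B. Two Nodes

Let $V_i$ be the law of $(X,X+B)$, where $X$ is uniform on $\{0,\ldots,\ell-1\}$ and $B$ is an independent Bernoulli$(p_i)$ variable. The alphabets have sizes $\ell$ and $\ell+1$. Let $C_i$ be the law on $\mathbb Z_\ell^2$ obtained by reducing both entries modulo $\ell$. The following lemma is proved in the Appendix.

*Lemma 3:* There is $c_1=c_1(\theta,\gamma)>0$ such that, for every $\ell\ge3$, all large $n$, both $i$, and all $A,A'\subset\mathbb Z_\ell^n$,

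$$C_{1-i}^n(A\times A')\ge e^{-c_1n/(\ell\log\ell)}\quad\Longrightarrow\quad C_i^n(A\times A')\ge e^{-\gamma n}.$$

*Proposition 2:* For every sufficiently small $c>0$, depending on $\theta,\gamma$, and all $\ell\ge\ell_0(c,\theta,\gamma)$, the pair $(V_0,V_1)$ is fragile with the parameters (5).

*Proof:* Property (F1) follows from (6) with $\varphi(x,y)=2(y-x)-1$.

For (F2), suppose that $V_{1-i}^n(A\times A')\ge e^{-\rho n}$. Remove from $A'$ every sequence with more than $2n/\ell$ entries in $\{0,\ell\}$. Each entry lies in this set with probability $1/\ell$, so the removed mass is at most $e^{-n/(3\ell)}$. Let $A^\flat$ be the remaining set reduced modulo $\ell$. For large $n$, we have $C_{1-i}^n(A\times A^\flat)\ge e^{-2\rho n}$. Lemma 3, applied with $\gamma/2$, gives $C_i^n(A\times A^\flat)\ge e^{-\gamma n/2}$.

For each $y^\flat\in A^\flat$, fix a preimage $y$ in the remaining part of $A'$. At coordinates where $y^\flat_t\ne0$, we have $\tilde V_i(x_t,y_t)\ge(1-\eta)C_i(x_t,y^\flat_t)$. At the at most $2n/\ell$ other coordinates, $\tilde V_i(x_t,y_t)\ge\eta/(\ell(\ell+1))$. Summing over $A\times A^\flat$ gives

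$$-\frac1n\log\tilde V_i^n(A\times A')\le\frac\gamma2+2\eta+2c+\frac{2\log(\ell(\ell+1))}{\ell}\le\gamma$$

for small $c$ and large $\ell$. ∎

### C. Three or More Nodes

Three nodes can reach the same $\ell$ with only $O(\log\ell)$ symbols. Let $\ell=2^J$ with $J\le Kq/20$. Every node has a blank symbol. The nonblank symbols are $\mathsf a_0,\ldots,\mathsf a_J$ and $\mathsf b_j,\mathsf c_j$ for $0\le j<J$.

Form $\lfloor K/3\rfloor$ disjoint triples of nodes. Give the symbols $\mathsf a_j$ to first members of triples, $\mathsf b_j$ to second members, and $\mathsf c_j$ to third members. For $q\ge10$ we have $\lfloor K/3\rfloor(\lfloor q/2\rfloor-2)\ge Kq/20$, so this can be done with $|\mathcal Y_k|\le q/2$. Moreover, $|\mathcal Y|\le2^{3J+1}$, and at most $3J+1$ nodes have a nonblank symbol. We name a point of $\mathcal Y$ by its set of nonblank symbols.

Let $w_j\triangleq2^{J-1-j}/(2(2^J-1))$. Then $\sum_{j<J}w_j=1/2$, $w_{j-1}=2w_j$, and $w_{J-1}\le1/\ell$. For $0\le j<J$, define

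$$U_0(\{\mathsf a_j,\mathsf b_j\})=U_0(\{\mathsf a_j,\mathsf c_j\})=w_j,\qquad U_1(\{\mathsf a_{j+1},\mathsf b_j,\mathsf c_j\})=w_j,\qquad U_1(\{\mathsf a_0\})=\tfrac12 .$$

Let $V_i$ put mass $1/2$ on the all-blank point $\varnothing$, and otherwise follow $(1-p_i)U_0+p_iU_1$.

Assign the value 0 to blanks, $2^{j+2}-3$ to $\mathsf a_j$, and $2-2^{j+2}$ to $\mathsf b_j$ and $\mathsf c_j$. The resulting additive function is $0$ at $\varnothing$, $-1$ on the support of $U_0$, and $+1$ on the support of $U_1$. Thus (6) gives (F1).

The marginals of $U_0$ and $U_1$ nearly agree. Under both, $\mathsf b_j$ and $\mathsf c_j$ have probability $w_j$, and $\mathsf a_j$ has probability $2w_j$ for $0<j<J$. The probabilities of $\mathsf a_0$ are $2w_0=\frac12+w_{J-1}$ and $\frac12$, and those of $\mathsf a_J$ are $0$ and $w_{J-1}$.

*Lemma 4:* Let $0<\alpha\le1$, $0<\eta\le1/2$, and $i\in\{0,1\}$. Any distributions $\mu_k$ on the $\mathcal Y_k$ have a coupling $Q$ with

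$$D(Q\|\tilde V_i)\le\alpha+2\eta+\Big(\frac4\ell+\frac{36J}{\alpha}\sum_kD(\mu_k\|[V_{1-i}]_k)\Big)\log\frac{|\mathcal Y|}{\eta}.$$

*Proof:* For a nonblank symbol $u$, let $v(u)$ be its probability under $V_{1-i}$, and $\mu(u)$ its probability under the relevant $\mu_k$. Put $r\triangleq\alpha/(12J)$, and let $e(u)$ be $\mu(u)-v(u)$ clipped to $[-rv(u),rv(u)]$.

The convex function $\psi(t)=t\log t-t+1$ is nonnegative, vanishes at 1, and satisfies $\psi(1\pm r)\ge r^2/3$. Hence $\psi(t)\ge r|t-1|/3$ whenever $|t-1|\ge r$. It follows that

$$\sum_u|\mu(u)-v(u)-e(u)|\le\frac3r\sum_kD(\mu_k\|[V_{1-i}]_k).\tag{7}$$

Set $d_{-1}\triangleq0$ and $d_j\triangleq\frac12\big(d_{j-1}+e(\mathsf b_j)+e(\mathsf c_j)-e(\mathsf a_j)\big)$. Obtain $Q^\circ$ from $V_i$ by adding, for each $j<J$,

- $d_j$ at $\{\mathsf a_{j+1},\mathsf b_j,\mathsf c_j\}$,
- $e(\mathsf b_j)-d_j$ at $\{\mathsf a_j,\mathsf b_j\}$,
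- $e(\mathsf c_j)-d_j$ at $\{\mathsf a_j,\mathsf c_j\}$,

and adjusting the mass at $\varnothing$ so that the total is 1. This changes the probability of each nonblank symbol $u\ne\mathsf a_J$ by exactly $e(u)$, and that of $\mathsf a_J$ by $d_{J-1}$.

Since $v(\mathsf b_j)=v(\mathsf c_j)=w_j/2$ and $v(\mathsf a_j)\le w_j$, induction gives $|d_j|\le(j+1)rw_j$. Each of the three points at level $j$ has $V_i$-mass at least $w_j/8$ and changes by at most $\frac32Jrw_j$. The mass at $\varnothing$ changes by at most $2Jr$. Thus $Q^\circ$ is a distribution and $Q^\circ\le(1+\alpha)V_i$.

At each node, the total variation distance is at most the sum of the discrepancies at nonblank symbols. The symbol probabilities of $V_0,V_1$ differ only at $\mathsf a_0,\mathsf a_J$, each by at most $1/\ell$. Also $|e(\mathsf a_J)|,|d_{J-1}|\le1/\ell$. With (7), this gives

$$\sigma\triangleq\sum_k\mathrm{TV}([Q^\circ]_k,\mu_k)\le\frac4\ell+\frac{36J}\alpha\sum_kD(\mu_k\|[V_{1-i}]_k).$$

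Draw a point from $Q^\circ$, and modify each coordinate by a maximal coupling of $[Q^\circ]_k$ with $\mu_k$. The resulting law $Q$ has marginals $\mu_k$, and $\mathrm{TV}(Q,Q^\circ)\le\sigma$. Write $Q'\triangleq\min\{Q,Q^\circ\}$ and $Q''\triangleq Q-Q'$, so that $Q''$ has mass at most $\sigma$. The log-sum inequality yields

$$D(Q\|\tilde V_i)\le\sum Q'\log\frac{Q'}{(1-\eta)V_i}+\sum Q''\log\frac{Q''}{\eta\Pi}\le\alpha+2\eta+\sigma\log\frac{|\mathcal Y|}\eta .$$

∎

*Proposition 3:* For every sufficiently small $c>0$, depending on $\theta,\gamma$, and $\ell=2^J\ge\ell_0(c,\theta,\gamma)$, this pair is fragile with the parameters (5).

*Proof:* It remains to prove (F2). Suppose that $V_{1-i}^n(A)\ge e^{-\rho n}$, where $A=\prod_kA_k$. Let $\mu^{(k)}$ be the law of node $k$'s sequence under $V_{1-i}^n(\cdot\,|A)$. It is supported on $A_k$. By data processing, $D(\mu^{(k)}\|[V_{1-i}]_k^n)\le\rho n$, and this divergence is zero at nodes with only the blank symbol.

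Construct a law $\nu$ on $\mathcal Y^n$ sequentially. At time $t$, let $\mu_k$ be the conditional law of the next symbol under $\mu^{(k)}$, given node $k$'s own past. Draw the next sample from the coupling of Lemma 4 with $\alpha=\gamma/2$.

Under $\nu$, node $k$'s sequence has law $\mu^{(k)}$. Hence $\nu(A)=1$, and $\tilde V_i^n(A)\ge e^{-D(\nu\|\tilde V_i^n)}$. For large $\ell$, we have $\log(|\mathcal Y|/\eta)\le2c\ell$. The chain rule, applied to $\nu$ and to each $\mu^{(k)}$, gives

$$\frac1nD(\nu\|\tilde V_i^n)\le\frac\gamma2+2\eta+2c\ell\Big(\frac4\ell+\frac{72J(3J+1)\rho}{\gamma}\Big)\le\frac\gamma2+2\eta+8c+\frac{1296c^2}\gamma,$$

where we used $J(3J+1)\le9\log^2\ell$. This is at most $\gamma$ for small $c$ and large $\ell$. ∎

### D. Completing the Lower Bound

*Proof of Theorem 3:* Take $c\le1$ as in Propositions 2 and 3, applied with $\gamma/2$. Let $\ell$ be the power of two in $(c\Lambda/8,c\Lambda/4]$. Since $\ell\le\underline\kappa/4$, the construction for $K$ nodes fits in alphabets of size $q/2$. If $R>0$, then $\ell\le1/R$ and $R\ell\log^2\ell\le c/4$. Thus $R<\rho$ in all cases. For large $\Lambda$, we also have $\ell\ge\ell_0$, $\rho\le\gamma/2$, and $e^{c^2\Lambda/16}\le e^{c\ell}/10$. Lemma 2 now gives the theorem, with $c^2/16$ as its constant. ∎

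*Remark 1:* Theorem 3 does not contradict the local equivalence in [1]. That result fixes a positive reference distribution and lets both hypotheses approach it. Here the likelihood ratio is close to one, but the joint distribution depends on the alphabet size and contains very rare points.

*Remark 2:* The lower bound is a worst-case statement about the limit $n\to\infty$ with the training set fixed, and it rests on events of probability below $1/N$. At zero rate with growing $K$, our bounds on $\log\log N^*$ are $\Omega(Kq)$ and $O(Kq\log K)$. At positive rate with $1/R\le\underline\kappa$, the bounds on $\log N^*$ differ by a factor $O(K\log\kappa\cdot\log^2(1/R))$. We have not closed these two gaps.

## V. Generalization to M-ary Settings

For $M$ hypotheses, use the benchmark $\min_{i\ne j}E^*(P_i,P_j)$ and the largest of the $M$ error probabilities. Define $N_M^*$ as in Definition 2, with $N$ samples from each hypothesis.

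*Proposition 4:* For $K\ge2$, $q\ge M\ge2$, $0\le R\le1$, and $0<\varepsilon\le1/2$,

$$\log N^*(K,q-M+2,R,\varepsilon)\le\log N_M^*(K,q,R,\varepsilon)\le\log M+C(\varepsilon)\min\Big\{\kappa,\frac{M^2K}{R}\log\kappa\Big\}.$$

*Proof:* For the lower bound, extend a binary problem by $M-2$ point masses, each using a new symbol at every node. Every pair involving a new hypothesis has $E^*=\infty$, so the benchmark is unchanged. The new training samples can be simulated. Treating every nonzero decision as 1 turns an M-ary learner into a binary one.

For the upper bound, take $N=\lceil3M/\tau^2\rceil$ in the proof of Theorem 2. Then all $M$ empirical distributions are accurate with probability at least $2/3$. Learn a test for each pair at rate $R/\binom M2$, and output a hypothesis that wins all its comparisons, if one exists. An error requires the true hypothesis to lose a comparison, so the exponent is at least the smallest pairwise exponent. ∎

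In particular, for fixed $M$, the zero-rate sample complexity remains exponential in $q$ for two nodes and doubly exponential for each fixed $K\ge3$.

## Appendix
## Proof of Lemma 3

We first prove a forbidden-difference bound. The scale $1/\ell$ in its exponent is what produces the $1/R$ law for two nodes.

*Lemma 5:* Let $\ell\ge3$ and $S\subset\mathbb Z_\ell^m$. Suppose that, for $d+1$ distinct multiples $w$ of $\ell$ in $[1,m]$, no two points of $S$ differ by a vector $b\in\{0,1\}^m$ with $|b|=w$. Then

$$|S|/\ell^m\le\ell\,e^{-d^2\ell/(2m)}.$$

*Proof:* Put $r\triangleq\lfloor m/\ell\rfloor-d\ge1$. Let $\mathcal H$ be the space of complex polynomials $\Psi(z)=\sum_{w=0}^m\Psi_wz^w$ divisible by $(1-(-z)^\ell)^r$.

For $\Psi\in\mathcal H$, keep only the terms whose exponents are multiples of $\ell$. This gives a polynomial in $u=(-z)^\ell$ of degree at most $r+d$ that is divisible by $(1-u)^r$. If nonzero, it has at least $r+1$ nonzero coefficients. Otherwise, applying $(u\,\mathrm d/\mathrm du)^j$ at $u=1$ for $0\le j<r$ would give a nonzero solution of a Vandermonde system with independent columns.

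Consequently, if $\Psi_w=0$ at the $d+1$ given weights, then $\Psi_0=0$. By linear algebra, there is a function $g$, supported on 0 and the given weights, such that $g(0)=1$ and

$$\sum_wg(w)\Psi_w=0\qquad\text{for all }\Psi\in\mathcal H.$$

Define a matrix on $\mathbb Z_\ell^m$ by $\Gamma(x,x')\triangleq g(|b|)$ if $x'-x=b\in\{0,1\}^m$, and zero otherwise. Its restriction to $S\times S$ is the identity, so $|S|\le\operatorname{rank}\Gamma$.

Let $\omega$ be a primitive $\ell$-th root of unity. The characters of $\mathbb Z_\ell^m$ diagonalize $\Gamma$. The eigenvalue at $\xi$ is $\sum_wg(w)\Psi_w$ for $\Psi(z)=\prod_{t=1}^m(1+z\omega^{\xi_t})$. Since $\prod_{j\in\mathbb Z_\ell}(1+z\omega^j)=1-(-z)^\ell$, this eigenvalue vanishes whenever every residue occurs at least $r$ times in $\xi$. By the binomial lower-tail bound and a union bound, the fraction of other $\xi$ is at most $\ell e^{-d^2\ell/(2m)}$. ∎

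*Proof of Lemma 3:* The map $(x,y)\mapsto(-x,1-y)$ exchanges $C_0$ and $C_1$ and preserves product sets, so we may take $i=1$. Put $\rho\triangleq c_1/(\ell\log\ell)$, and suppose that

$$C_0^n(A\times A')\ge e^{-\rho n},\qquad C_1^n(A\times A')<e^{-\gamma n}.$$

Call $(x,x+b)$, with $b\in\{0,1\}^n$, a pair of weight $|b|$. Let $a(w)$ be the fraction of pairs of weight $w$ that lie in $A\times A'$.

Choose $\delta\in(0,\theta/2)$, depending only on $\theta,\gamma$, such that the binary divergence $D(u\|p_1)$ is at most $\gamma/3$ for $|u-p_1|\le\delta$. Let $I$ be the set of integers $w$ with $|w-p_1n|\le\delta n$. Under $C_1^n$, weight $w$ has probability at least $e^{-nD(w/n\|p_1)}/(n+1)$. Hence, for large $n$,

$$a(w)\le e^{-\gamma n/2}\qquad(w\in I).$$

For small $c_1$ we have $\rho<\theta^2/2$. Hoeffding's inequality then gives a weight $w_0$ with $|w_0-p_0n|\le\theta n/2$ and $a(w_0)\ge e^{-\rho n}/2$. Note that $I-w_0\subset[1,n-w_0]$.

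We next remove all pairs with weight in $I$. Simultaneous translations and coordinate permutations of $x$ and $y$ preserve product sets and act transitively on the pairs of each weight. Intersect

$$t\triangleq\lceil(2/\gamma)(1+\log(2\ell))\rceil$$

independent uniformly random images of $A\times A'$. The intersection is a product set, and it contains a given pair of weight $w$ with probability $a(w)^t$. The probability that it contains any pair with weight in $I$ is at most $(2\ell)^ne^{-t\gamma n/2}\le e^{-n}$.

Since $t=O(\gamma^{-1}\log\ell)$, we can choose $c_1=c_1(\theta,\gamma)$ so small that

$$2t\rho<\frac{\delta^2}{2\ell}.\tag{8}$$

For large $n$, some realization $B\times B'$ of the intersection therefore contains no pair with weight in $I$, and contains at least a fraction $a(w_0)^t-e^{-n}\ge e^{-2t\rho n}$ of the pairs of weight $w_0$.

By averaging, fix $b$ of weight $w_0$, and the entries of $x$ on the support of $b$, so that the following set has density at least $e^{-2t\rho n}$. With $m\triangleq n-w_0$, let $S\subset\mathbb Z_\ell^m$ consist of the remaining entries $u$ whose completion $x(u)$ satisfies $(x(u),x(u)+b)\in B\times B'$.

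If $u,u'\in S$ and $u'-u$ is a binary vector with weight in $I-w_0$, then $(x(u),x(u')+b)$ lies in $B\times B'$ and has weight in $I$. This is impossible. For large $n$, the interval $I-w_0$ contains at least $d+1$ multiples of $\ell$, where $d\triangleq\lceil\delta n/\ell\rceil$. Lemma 5 gives

$$e^{-2t\rho n}\le\ell\,e^{-\delta^2n/(2\ell)},$$

which contradicts (8) for large $n$. ∎
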